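\documentclass[a4paper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\L{\mathbb{L}}
\def\X{\mathcal{X}}
\def\H{\mathcal{H}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\P{\mathcal{P}}

\title{\bf A short proof of consistency for Gaussian regression\\ with adaptive input locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents that reconstruct a sensory function from noisy samples, taken at correlated locations whose distributions may change forever. Carron, Todescato, Carli, Schenato and Pillonetto gave conditions under which the kernel-based estimate converges uniformly to the true function. We give a short and self-contained proof of their result. Restricting the objective to the line through the true function and its estimate expresses the error as the minimizer of a scalar parabola. After this, the locations only need to satisfy a law of large numbers, with no rate. The proof needs neither uniformly bounded eigenfunctions nor smoothness over the convex hull of the sampling densities. When these densities are conditional on the past, it needs no decay of covariances either.
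\end{abstract}

\section{Introduction}

Coverage control distributes a team of robots over a region according to a sensory function \cite{Cortes}. If this function is unknown, the robots have to learn it as they move \cite{Schwager}. Their positions then depend on earlier measurements, and learning theory for independent and identically distributed inputs \cite{CuckerSmale,SmaleZhou} no longer applies.

Carron et al.\ \cite{Carron} studied this situation. Their main result \cite[Proposition 7]{Carron} states that regularized least squares in a reproducing kernel Hilbert space (RKHS) remains uniformly consistent, provided that the function is smooth and certain covariances decay. The closest later work, by Giaretta, Bisiacco and Pillonetto \cite{Giaretta}, develops the same proof in more detail. That proof compares the estimate with an auxiliary function, the solution of a noiseless problem for the time-averaged density. It imports an approximation bound and a sampling inequality from \cite{SmaleZhou}, and then estimates an RKHS-valued sum coordinate by coordinate in an expansion of the kernel. The last step requires uniformly bounded basis functions. It is also delicate because the auxiliary function is random when the densities adapt to the data.

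The proof given here has no auxiliary function and uses neither result from \cite{SmaleZhou}. It rests on one explicit formula for the error, equation (\ref{Vertex}) below. In the resulting bound, the fluctuation of the input locations is not divided by the regularization parameter. It therefore suffices that this fluctuation tends to zero, which follows from the variances of finitely many scalar averages.

The ingredients have known origins. Expressing smoothness by a variational inequality is an idea from inverse problems \cite{Hofmann}, where it has also been used with perturbed operators \cite{Hohage}. Our Proposition \ref{Smooth} is the homogeneous inequality of \cite[Lemma 2(i)]{Andreev}, which we reprove. For independent samples, bounds similar to that of Proposition \ref{Path} were obtained in \cite{Bauer} through operator monotone functions. The finite-net argument is classical \cite{CuckerSmale}, and risk consistency under a mere law of large numbers is studied in \cite{SHS}. The contribution of this note is a scalar argument that joins these ideas and applies to the setting of \cite{Carron}.

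Section \ref{MP} collects the facts needed about kernels, and Section \ref{PF} states the model and the assumptions. Section \ref{ES} bounds the error for a fixed data set. Section \ref{CP} proves the main result and then recovers the learning rate and the posterior variance result of \cite{Carron}. The Appendix, on which no proof depends, explains how the covariance assumption of \cite{Carron} has to be read.

\section{Mathematical preliminaries}
\label{MP}

Let $\X\subset\R^d$ be compact, let $K$ be a continuous, symmetric, positive semidefinite kernel on $\X$, and set $\lambda=\max_x K(x,x)$. Its RKHS is denoted by $\H$, with inner product $\langle\cdot,\cdot\rangle$ and closed unit ball $\B$. With $K_x=K(x,\cdot)$, the reproducing property $u(x)=\langle u,K_x\rangle$ gives
\begin{equation}\label{Repr}
\|u\|_\infty\le\sqrt{\lambda}\,\|u\|_\H,\qquad |u(x)-u(a)|\le\|u\|_\H\,\|K_x-K_a\|_\H .
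\end{equation}
In particular, $\B$ is uniformly bounded and equicontinuous.

Let $p$ be a nondegenerate probability density on $\X$, i.e.\ one that gives positive mass to every nonempty open subset. The space $\L^2_p$ has norm $\|f\|_p^2=\int f^2p$, and
$$
L_p[f]=\int_\X K_a\,f(a)p(a)\,da\ \in\H
$$
defines a compact, self-adjoint, positive operator on it. Let $\lambda_j$ be its nonzero eigenvalues, with eigenfunctions $\phi_j=L_p[\phi_j]/\lambda_j\in\H$ orthonormal in $\L^2_p$. For $u\in\H$, the reproducing property gives
\begin{equation}\label{Coef}
\langle\phi_j,u\rangle=u_j/\lambda_j,\qquad\text{where } u_j:=\int_\X u\,\phi_j\,p .
\end{equation}
Hence the functions $\sqrt{\lambda_j}\phi_j$ are orthonormal in $\H$.

For $\mu\in\H$ and $r>\frac12$, the condition $\|L_p^{-r}\mu\|_p\le\A$ means that $\mu=\sum_j\lambda_j^rg_j\phi_j$ in $\L^2_p$, with $\sum_jg_j^2\le\A^2$. This series also converges in $\H$. Its sum there is again $\mu$, since both functions are continuous and $p$ is nondegenerate.

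\begin{proposition}\label{Smooth}
Let $\mu\in\H$, $\frac12<r\le1$ and $s=r-\frac12$. If $\|L_p^{-r}\mu\|_p\le\A$, then
$$
|\langle\mu,u\rangle|\le\A\Big(\int_\X u^2p\Big)^{s},\qquad\forall u\in\B .
$$
\end{proposition}

\begin{proof}
Bessel's inequality in $\L^2_p$ and in $\H$ gives $\sum_ju_j^2\le\|u\|_p^2$ and $\sum_ju_j^2/\lambda_j\le1$. By (\ref{Coef}) and the inequalities of Cauchy--Schwarz and H\"older,
$$
\langle\mu,u\rangle^2=\Big(\sum_jg_j\lambda_j^{r-1}u_j\Big)^2
\le\A^2\sum_j\big(u_j^2\big)^{2s}\big(u_j^2/\lambda_j\big)^{1-2s}
\le\A^2\,\|u\|_p^{4s}.
$$
\end{proof}

\section{Problem Formulation}
\label{PF}

The unknown function $\mu\in\H$ is observed through
$$
y_i=\mu(x_i)+\nu_i,\qquad i=1,2,\ldots,
$$
where the samples of all agents are listed in one sequence. The noise $\nu_i$ has mean zero and variance $\sigma^2$, and is independent of $(x_1,\ldots,x_i,\nu_1,\ldots,\nu_{i-1})$. Later locations may depend on it. For a parameter $\gamma=\gamma(t)>0$, the estimate is
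\begin{equation}\label{Tik}
\hat\mu_t=\arg\min_{f\in\H}J(f),\qquad J(f)=\frac1t\sum_{i=1}^t\big(y_i-f(x_i)\big)^2+\gamma\|f\|_\H^2 .
\end{equation}

Each $x_i$ is drawn from a possibly random member $p_i$ of a set $\P$ of nondegenerate densities. By this we mean only that $\E f(x_i)=\E\int fp_i$ for continuous $f$. Thus $p_i$ may be the marginal density of $x_i$, or its conditional density given any information.

We call the sampling \emph{sequential} if $p_i$ is the conditional density of $x_i$ given $\mathcal{F}_{i-1}$, for some filtration $(\mathcal{F}_i)$ to which $(x_i)$ is adapted. This describes a controller that selects $p_i$ from the past and then makes a fresh draw.

\subsection{Assumptions}

\begin{assumption}[covariance sums]\label{A1}
There is $\A_1<\infty$ such that, for all $i\ge1$, $n\ge0$ and all continuous $f$ with $\|f\|_\infty\le1$,
$$
\sum_{k=0}^n \mathrm{Cov}\big(f(x_i),f(x_{i+k})\big)\le\A_1 .
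$$
\hfill$\blacksquare$
\end{assumption}

\begin{assumption}[smoothness]\label{A2}
There are $r\in(\frac12,1]$ and $0<\A_2<\infty$ such that $\|L_p^{-r}\mu\|_p\le\A_2$ for all $p\in\P$. We write $s=r-\frac12$.
\hfill$\blacksquare$
\end{assumption}

Both follow from the conditions used in \cite{Carron,Giaretta}. Those works impose smoothness over the whole convex hull $co\P$. Their proofs also use a bound on $\sum_{k\ge0}|\mathrm{Cov}(f(x_i),f(x_{i+k}))|$, uniform in $i$, for all $f$ with $\|f\|_p<q$ for every $p\in co\P$. Taking $q=2$ gives Assumption \ref{A1}.

One point of wording deserves notice. In \cite[Assumption 5]{Carron} the modulus is printed outside the infinite sum, whereas it is inside both in the proof given there and in the restatement in \cite{Giaretta}. For sequential sampling this makes no difference, since we shall need no covariance assumption. For marginal densities, the Appendix shows that the printed form, taken literally, does not imply consistency.

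\section{The estimator}
\label{ES}

This section involves no probability. Define
$$
Q_t(u)=\frac1t\sum_{i=1}^tu(x_i)^2,\qquad \xi_t=\frac1t\sum_{i=1}^t\nu_iK_{x_i}.
$$
The error is controlled as soon as the inequality of Proposition \ref{Smooth} holds for the visited locations, up to a defect $\Delta$.

\begin{proposition}\label{Path}
Let $\Delta\ge0$ be such that $|\langle\mu,u\rangle|\le\A_2\,(Q_t(u)+\Delta)^s$ for all $u\in\B$. Then
$$
\|\hat\mu_t-\mu\|_\H\le\A_2(\gamma+\Delta)^s+\frac{\|\xi_t\|_\H}{\gamma}.
$$
\end{proposition}

\begin{proof}
We may assume $\hat\mu_t\ne\mu$. Let $u=(\hat\mu_t-\mu)/\|\hat\mu_t-\mu\|_\H$ and $Q=Q_t(u)$. The parabola
$$
\rho\mapsto J(\mu+\rho u)=J(\mu)-2\rho\,\langle\xi_t-\gamma\mu,u\rangle+\rho^2(\gamma+Q)
$$
has its minimum at $\rho=\|\hat\mu_t-\mu\|_\H$. Therefore
\begin{equation}\label{Vertex}
\|\hat\mu_t-\mu\|_\H=\frac{\langle\xi_t,u\rangle}{\gamma+Q}-\frac{\langle\mu,u\rangle}{1+Q/\gamma}.
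\end{equation}
The first term is at most $\|\xi_t\|_\H/\gamma$. The second has modulus at most $\A_2(\gamma+\Delta)^s$, because $Q+\Delta\le(\gamma+\Delta)(1+Q/\gamma)$ and $0<s\le1$.
\end{proof}

\section{Convergence properties of the estimator}
\label{CP}

\subsection{Consistency in RKHS}

The next statement contains \cite[Proposition 7]{Carron}.

\begin{proposition}\label{Main}
Let Assumption \ref{A2} hold, and suppose that either
\begin{itemize}
\item[(a)] Assumption \ref{A1} holds, or
\item[(b)] the sampling is sequential.
\end{itemize}
If $\gamma\to0$ and $\gamma\sqrt t\to\infty$, in particular if $\gamma\propto t^{-\alpha}$ with $0<\alpha<\frac12$, then $\E\|\hat\mu_t-\mu\|_\H\to0$. Consequently,
$$
\sup_{x\in\X}|\hat\mu_t(x)-\mu(x)|\longrightarrow0\quad\text{in probability.}
$$
\end{proposition}

\begin{proof}
For continuous $f$, let $m_i(f)=\E\int fp_i=\E f(x_i)$ in case (a), and $m_i(f)=\int fp_i$ in case (b). Set
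$$
D_t(f)=\frac1t\sum_{i=1}^t\big(m_i(f)-f(x_i)\big),\qquad \Delta_t=\sup_{u\in\B}|D_t(u^2)| .
$$
For $u\in\B$, Proposition \ref{Smooth} says that $(|\langle\mu,u\rangle|/\A_2)^{1/s}$ is a lower bound for $\int u^2p$, whatever $p\in\P$. It is then a lower bound for each $m_i(u^2)$, and for their average $Q_t(u)+D_t(u^2)$. So Proposition \ref{Path} applies with $\Delta=\Delta_t$.

For $i<k$, the noise $\nu_k$ is centered and independent of $\nu_iK(x_i,x_k)$. Hence the terms of $\xi_t$ are orthogonal in mean square, and $\E\|\xi_t\|_\H^2\le\sigma^2\lambda/t$. Jensen's inequality now gives
\begin{equation}\label{Mean}
\E\|\hat\mu_t-\mu\|_\H\le\A_2\,(\gamma+\E\Delta_t)^s+\frac{\sigma\sqrt\lambda}{\gamma\sqrt t}.
\end{equation}

It remains to show that $\E\Delta_t\to0$. For each fixed continuous $f$,
\begin{equation}\label{LLN}
\E\,D_t(f)^2\le C\,\|f\|_\infty^2/t .
\end{equation}
In case (a) this holds with $C=2\A_1$, since $\mathrm{Var}\sum_{i\le t}f(x_i)\le2\sum_{i\le t}\sum_{k=0}^{t-i}\mathrm{Cov}(f(x_i),f(x_{i+k}))$. In case (b) it holds with $C=1$, since the terms of $D_t(f)$ are martingale differences.

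By (\ref{Repr}), the family $\{u^2:u\in\B\}$ is uniformly bounded and equicontinuous. By the Arzel\`a--Ascoli theorem it has, for every $\epsilon>0$, a finite $\epsilon$-net $f_1,\ldots,f_n$ in the sup-norm. Since $D_t$ is linear and $|D_t(f)|\le2\|f\|_\infty$, the supremum $\Delta_t$ is measurable and
$$
\Delta_t\le2\epsilon+\sum_{j=1}^n|D_t(f_j)| .
$$
By (\ref{LLN}), $\limsup_t\E\Delta_t\le2\epsilon$. As $\epsilon$ is arbitrary, the right side of (\ref{Mean}) tends to zero. The last claim follows from (\ref{Repr}) and Markov's inequality.
\end{proof}

\subsection{Learning rate}

The proofs in \cite{Carron,Giaretta} also produce a rate, using an expansion of $K$ with summable coefficients and uniformly bounded continuous basis functions. That rate follows from (\ref{Mean}) as well. Absorbing the coefficients into the basis functions, such an expansion reads
\begin{equation}\label{Exp}
K(x,a)=\sum_j\psi_j(x)\psi_j(a),\qquad \psi_j\text{ continuous},\qquad S:=\sum_j\|\psi_j\|_\infty^2<\infty .
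\end{equation}

\begin{proposition}\label{Rate}
Under (\ref{Exp}) and the hypotheses of Proposition \ref{Main},
$$
\E\|\hat\mu_t-\mu\|_\H\le\A_2\,\gamma^{r-\frac12}+\frac{\sigma\sqrt\lambda+\A_2S\sqrt C\,\gamma^{s}}{\gamma\sqrt t}.
$$
\end{proposition}

\begin{proof}
When $K(x,a)=\sum_j\psi_j(x)\psi_j(a)$, every $u\in\B$ can be written as $\sum_jc_j\psi_j$ with $\sum_jc_j^2\le1$ \cite[Theorem 4.21]{SC}. The series converges absolutely in the sup-norm because $S<\infty$. Thus $D_t(u^2)=\sum_{j,k}c_jc_kD_t(\psi_j\psi_k)$, and Cauchy--Schwarz gives $\Delta_t^2\le\sum_{j,k}D_t(\psi_j\psi_k)^2$. By (\ref{LLN}), $\E\Delta_t\le S\sqrt{C/t}$. Insert this in (\ref{Mean}) and use $(\gamma+\delta)^s\le\gamma^s(1+\delta/\gamma)$.
\end{proof}

\subsection{Posterior variance}

For completeness we also treat the Bayesian companion result \cite[Proposition 2]{Carron}. We keep its localization to small cells (see also \cite{Lederer}), but replace its eigenvalue estimates with a plain average. For a Gaussian field with covariance $K$ and Gaussian noise of variance $\sigma^2>0$, the posterior variance is
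$$
V_t(x)=K(x,x)-k_x^\top(\bar K+\sigma^2I)^{-1}k_x,\qquad \bar K=[K(x_i,x_j)]_{i,j\le t},\quad k_x=[K(x_i,x)]_{i\le t}.
$$

\begin{proposition}
Let $\X$ be a convex polygon. Suppose there is $c>0$ such that, given the past, each $x_i$ falls in any Borel set $A\subseteq\X$ with probability at least $c\cdot\mathrm{area}(A)$. Then $\max_{x\in\X}V_t(x)\to0$ almost surely, and hence in probability.
\end{proposition}

\begin{proof}
Completing the square gives the standard identity
$$
V_t(x)=\min_{w\in\R^t}\Big\{\Big\|K_x-\sum_iw_iK_{x_i}\Big\|_\H^2+\sigma^2\sum_iw_i^2\Big\}.
$$
Given $\epsilon>0$, cover $\X$ by finitely many cells of positive area, within each of which $\|K_x-K_a\|_\H^2\le\epsilon$. A cell $A$ is missed in $n$ given consecutive steps with probability at most $(1-c\cdot\mathrm{area}(A))^n$. So almost surely, for every $m$, all cells eventually contain $m$ samples. Giving weight $1/m$ to $m$ samples in a cell containing $x$ yields $V_t(x)\le\epsilon+\sigma^2/m$ for all $x$.
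\end{proof}

\section{Conclusions}

The consistency result of \cite{Carron} follows from H\"older's inequality, the minimization of a parabola and a finite net. The noise is the only term divided by $\gamma$, and it alone leads to the condition $\alpha<\frac12$. The motion of the agents enters only through $\Delta_t$. Hence the same proof covers any dependence among the locations for which $\E|D_t(f)|\to0$ for each continuous $f$, however slowly.

\section*{Appendix: reading the covariance assumption}

As printed, \cite[Assumption 5]{Carron} bounds
\begin{equation}\label{Lit}
\Big|\sum_{k=0}^\infty\mathrm{Cov}\big(f_1(x_i)+f_2(x_i)\nu_i,\ f_1(x_{i+k})\big)\Big|
\end{equation}
whenever $\|f_1\|_p,\|f_2\|_p<q$ for all $p\in co\P$. We show that, if the $p_i$ are only marginal densities, such a bound does not imply consistency, even when it is uniform in $i$. The reason is that a long stay in one region can be compensated in (\ref{Lit}) by the distant future.

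\begin{example}
Let $\X=[-1,1]^2$, let $\P$ contain only the uniform density $p$, and let $\gamma\propto t^{-\alpha}$ with $0<\alpha<\frac12$. Let $K(x,a)$ be the area of the intersection of the discs of radius $\frac12$ centered at $x$ and $a$. The function $\mu=L_p[1]$ satisfies Assumption \ref{A2} with $r=1$. At $a^*=(1,0)$ we have $\mu(a^*)>0$, while $K(\cdot,a^*)$ vanishes on the left half of $\X$. The noise is white, Gaussian and independent of all the locations.

\emph{A block of signs.} Given $L$, let $\eta_1,\ldots,\eta_L$ be all equal to one fair sign with probability $\frac12$, and independent fair signs otherwise. Their covariance matrix $R=\frac12(I+\mathbf{1}\mathbf{1}^\top)$ is invertible. Hence some linear combination $W$ of them satisfies $\E[\eta_iW]=-\sum_{j=i}^LR_{ij}$ for all $i\le L$. Choose a positive integer $M\ge\max W^2$. Append $M$ signs which, given the first $L$, are independent with mean $W/M$. All the signs are fair. The sum $\tau_i=\sum_{j\ge i}\E[\eta_i\eta_j]$ equals $0$ for $i\le L$, and equals $1+(L+M-i)\E[W^2]/M^2\in[1,2]$ for $i>L$.

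\emph{The locations.} Concatenate independent blocks of this kind. Given the signs, draw the $x_i$ independently, uniformly on the left half of $\X$ if $\eta_i=-1$ and on the right half otherwise. Each $x_i$ has density $p$. Write $\E[f_1(x_i)\,|\,\eta_i]=c_0+c_1\eta_i$, so that $c_1^2\le\mathrm{Var}f_1(x_i)<q^2$. The term in $f_2$ contributes nothing, and (\ref{Lit}) equals
$$
|\mathrm{Var}f_1(x_i)+c_1^2(\tau_i-1)|<2q^2 .
$$

\emph{Failure of consistency.} Consider a block preceded by $n$ samples, and put $t=n+L$. Choose the values of $L$ successively, so large that $n/(\gamma^2t)\to0$ along these instants. With probability at least $\frac14$, the points $x_{n+1},\ldots,x_t$ all lie in the left half. On this event, the optimality condition
$$
\gamma\hat\mu_t=\frac1t\sum_{i=1}^t\big(y_i-\hat\mu_t(x_i)\big)K_{x_i}
$$
has at most $n$ nonzero terms when evaluated at $a^*$. Cauchy--Schwarz and $J(\hat\mu_t)\le J(0)$ then give $\hat\mu_t(a^*)^2\le\lambda^2J(0)\,n/(\gamma^2t)$. Since $\E J(0)\le\|\mu\|_\infty^2+\sigma^2$, it follows that
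$$
\limsup_{t\to\infty}\ \Pr\big[\,|\hat\mu_t(a^*)-\mu(a^*)|\ge\mu(a^*)/2\,\big]\ge\tfrac14 .
$$
\hfill$\blacksquare$
\end{example}

\end{document}
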